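\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Adm}{\mathrm{Adm}}
\numberwithin{equation}{section}

\begin{document}

\title[Classical solutions beyond hidden convexity]{On classical solutions of Hamilton--Jacobi--Bellman equations beyond hidden convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a pointwise condition on the second derivatives of the data of a first order Hamilton--Jacobi--Bellman equation which, for strongly convex Hamiltonians, is necessary and sufficient for global classical solvability under every spatially uniform force. It amounts to convexity up to a canonical transformation in dimension one, and it is strictly weaker in every higher dimension. A two-sided version yields global classical solutions for non-convex Hamiltonians.
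\end{abstract}

\maketitle

\section{Introduction}

Given $H:\R^d\times\R^d\to\R$ and $G:\R^d\to\R$, we study the Cauchy problem
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
\pa_t u+H(x,\pa_x u)=0, & (t,x)\in(0,\infty)\times\R^d,\\
u(0,x)=G(x), & x\in\R^d.
\end{array}
\right.
\end{equation}
All data in this paper are of class $C^2$ with bounded second derivatives. We call $H$ \emph{convex} if $\pa_{pp}H\ge0$, and \emph{strongly convex} if $\pa_{pp}H\ge cI$ for a constant $c>0$. A Cauchy problem is \emph{globally well-posed} if it has exactly one solution in $C^{1,1}_{\rm loc}([0,T]\times\R^d)$ for every $T>0$. Reversing time turns \eqref{eq:HJ} into the problem $-\pa_tu+H(x,\pa_xu)=0$, $u(T,\cdot)=G$, which is the one solved by the value function in \cite{BM1}.

If $H$ is strongly convex, the Lagrangian $L(x,v):=\sup_p\{p\cdot v-H(x,p)\}$ is $C^2$ with bounded second derivatives. Then \eqref{eq:HJ} is the Hamilton--Jacobi--Bellman equation for
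\begin{equation}\label{eq:action}
u(T,x)=\inf_{\gamma\in\Adm_{T,x}}\mathcal F_T(\gamma),\qquad
\mathcal F_T(\gamma):=G(\gamma(0))+\int_0^TL(\gamma,\dot\gamma)\dd s,
\end{equation}
where $\Adm_{T,x}$ is the set of Lipschitz curves $\gamma:[0,T]\to\R^d$ with $\gamma(T)=x$.

\medskip

Value functions usually lose differentiability in finite time. The classical exception is the fully convex case, in which $L$ is jointly convex and $G$ is convex (see \cite{CS,Goe}). Bansil and M\'esz\'aros \cite{BM1} enlarged this class by means of the canonical transformation $(x,p)\mapsto(x,p-\alpha x)$. For convex $H$, they obtain global well-posedness whenever, for some $\alpha\in\R$,
\begin{equation}\label{eq:BM}
x\mapsto H(x,p-\alpha x)\ \text{ is concave for every }p,\qquad x\mapsto G(x)+\tfrac\alpha2|x|^2\ \text{ is convex}.
\end{equation}
Their main result, \cite[Theorem 3.4]{BM1}, gives eigenvalue bounds that imply \eqref{eq:BM}. They point out that $\alpha$ could be replaced by a symmetric matrix, and they propose nonlinear transformations and non-convex Hamiltonians as further directions. Related sufficient conditions for mean field games are given in \cite{BM2,MZ}. For scalar forward--backward systems, conditions requiring no convexity are obtained in \cite{MWZZ} by comparison with Riccati type equations.

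\medskip

Here we determine how far criteria of this kind can be taken. They involve only second derivatives of the data, so they cannot distinguish \eqref{eq:HJ} from
\begin{equation}\label{eq:forced}
\pa_tu+H(x,\pa_xu)+g(t)\cdot\pa_xu=f(t)\cdot x,\qquad u(0,\cdot)=G,
\end{equation}
where $f,g:[0,\infty)\to\R^d$ are a spatially uniform force and drift. We therefore ask for which $(H,G)$ all the problems \eqref{eq:forced} have global classical solutions.

The answer involves a nonlinear canonical transformation, applied to the \emph{linearized} Hamiltonian system. For a symmetric matrix $K$ write $K[\zeta]:=\zeta^\top K\zeta$. With $\pa_{px}H=(\pa_{p_i}\pa_{x_j}H)_{ij}$ we have
\[
D^2H[(w,\eta)]=\pa_{xx}H[w]+2\eta\cdot\pa_{px}H\,w+\pa_{pp}H[\eta].
\]
Let $D^-\Phi(w)$ be the set of $\eta$ such that $\Phi(w+h)\ge\Phi(w)+\eta\cdot h+o(|h|)$ as $h\to0$.

\begin{defin}
A \emph{barrier} for $(H,G)$ is a continuous function $\Phi:\R^d\to\R$, with $\Phi(\lambda w)=\lambda^2\Phi(w)$ for all $\lambda\in\R$, such that
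\begin{equation}\label{eq:barrier}
D^2H(x,p)[(w,-\eta)]\le0\qquad\text{and}\qquad D^2G(x)[w]+2\Phi(w)\ge0
\end{equation}
for all $x,p,w\in\R^d$ and all $\eta\in D^-\Phi(w)$.
\end{defin}

For differentiable $\Phi$ the first inequality reads $D^2H[(w,-\nabla\Phi(w))]\le0$. Condition \eqref{eq:BM} says precisely that $\frac\alpha2|w|^2$ is a barrier. Our main result is the following.

\begin{thm}\label{thm:main}
If $H$ is strongly convex, the following are equivalent.
\begin{enumerate}
\item[(i)] $(H,G)$ has a barrier.
\item[(ii)] $(H,G)$ has a barrier of class $C^{1,1}(\R^d)$.
\item[(iii)] For all smooth $f,g$, problem \eqref{eq:forced} is globally well-posed, its solution is $C^2$, and $\pa_{xx}u$ is bounded on $[0,\infty)\times\R^d$ independently of $f$ and $g$.
\item[(iv)] For $g=0$ and every $f\in C_c^\infty((0,\infty);\R^d)$, problem \eqref{eq:forced} has a solution in $C^1([0,\infty)\times\R^d)$.
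\item[(v)] $\mathcal F_T$ is convex on $\Adm_{T,x}$ for all $T>0$ and $x\in\R^d$.
\end{enumerate}
\end{thm}

To compare this with the method of \cite{BM1}, we allow nonlinear changes of both the variable and the unknown. Let $\psi$ be a $C^1$ diffeomorphism of $\R^d$ and let $\varphi\in C^1(\R^d)$. Then $u(t,\psi(x))+\varphi(x)$ is the value function for
\begin{equation}\label{eq:transf}
\tilde L(x,v):=L(\psi(x),D\psi(x)v)+\nabla\varphi(x)\cdot v,\qquad \tilde G:=G\circ\psi+\varphi .
\end{equation}
We say that $(H,G)$ has \emph{hidden convexity} if, for some $\psi$ and $\varphi$, $\tilde L$ is jointly convex and $\tilde G$ is convex.

\begin{thm}\label{thm:gap}\leavevmode
\begin{enumerate}
\item Let $H$ be strongly convex. If $\tilde L$ is jointly convex, then $\psi$ and $\nabla\varphi$ are affine. Moreover, $(H,G)$ has hidden convexity if and only if it has a barrier which is a quadratic form. For $d=1$ this is equivalent to (i)--(v).
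\item For every $d\ge2$ and $\e>0$ there is a smooth, strongly convex $H^\e$ with the following property. For every $G$ with $D^2G\ge-I$, the pair $(H^\e+\alpha\,x\cdot p,\,G)$ satisfies (i)--(v) for all $\alpha\ge\e$, but it has no hidden convexity if $0\le\alpha\le\frac12(\sqrt d-1)$.
\item For $d\ge2$, no finite dimensional subspace of $C^1(\R^d)$ contains a barrier for each of the pairs $(H^\e+\e\,x\cdot p,\,0)$, $\e>0$.
\end{enumerate}
\end{thm}

Thus nonlinear transformations of the original equation add nothing to the linear ones, whereas non-quadratic barriers do. Barriers also apply when there is no control problem behind the equation. Set $\check H(x,p):=-H(x,-p)$.

\begin{thm}\label{thm:suff}
Suppose that $(H,G)$ has a barrier, and that either $H$ is convex or $(\check H,-G)$ has a barrier as well. Then \eqref{eq:forced} is globally well-posed for all smooth $f,g$, and its solution is $C^2$. If $H$ is strongly convex, or if the second barrier exists, then $\pa_{xx}u$ is bounded on $[0,\infty)\times\R^d$ independently of $f$ and $g$.
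\end{thm}

Squared norms give an explicit family of barriers.

\begin{cor}\label{cor:norm}
Let $\|\cdot\|$ be any norm on $\R^d$, with dual norm $\|\cdot\|_*$. Let $\mu>0$ satisfy $|\pa_{pp}H[\eta]|\le\mu\|\eta\|_*^2$ everywhere, and set
\[
\lambda_0:=\inf_{\|w\|=\|\eta\|_*=\eta\cdot w=1}\eta\cdot\pa_{px}H\,w,\qquad
\lambda_H:=\sup_{\|w\|=1}\pa_{xx}H[w],\qquad
\lambda_G:=\inf_{\|w\|=1}D^2G[w],
\]
where the extrema are also taken over $(x,p)$. Consider the condition
\begin{equation}\label{eq:norm}
\lambda_0^2\ge\mu\lambda_H,\qquad \lambda_0+\sqrt{\lambda_0^2-\mu\lambda_H}\ \ge\ \mu\max\{0,-\lambda_G\}.
\end{equation}
\begin{enumerate}
\item If $H$ is convex and \eqref{eq:norm} holds, then \eqref{eq:HJ} is globally well-posed.
\item The same is true for arbitrary $H$, provided that \eqref{eq:norm} holds with $\lambda_H$ replaced by $\sup|\pa_{xx}H[w]|$ and $\lambda_G$ by $-\sup|D^2G[w]|$. In particular, for any $(H,G)$, the problem with data $(H+\alpha\,x\cdot p,G)$ is globally well-posed for all large $\alpha$.
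\end{enumerate}
\end{cor}

\begin{rmk}
For the Euclidean norm, part (1) is \cite[Theorem 3.4]{BM1}. Part (2) removes the convexity assumption from \cite[Corollary 1.2(1)]{BM1}. In general, $-\lambda_0$ is the supremum of the logarithmic norms of the matrices $-\pa_{px}H$ (see \cite{Sod}). For the $\ell^1$ norm, $\lambda_0$ is the margin of diagonal dominance $\inf\big(\pa_{p_jx_j}H-\sum_{i\ne j}|\pa_{p_ix_j}H|\big)$.
\end{rmk}

\begin{rmk}
No condition on the ranges of $D^2H$ and $D^2G$ can characterize solvability of the single problem \eqref{eq:HJ}. Take $d=1$ and $H=\frac12(p^2-\cos^2x)$. The datum $G=\sin x$ is a stationary solution. For $G=\cos x$, the second variation along the characteristic $\gamma\equiv0$ is $-\xi(0)^2+\int_0^T(\dot\xi^2-\xi^2)\dd s$. It is negative for $\xi=\sin(\pi s/T)$ and $T>\pi$, so by Lemma \ref{lem:stable} there is no global $C^1$ solution. Some form of robustness is therefore needed for a converse. It need not involve time-dependent terms: Theorem \ref{thm:auto} gives a converse within the class of autonomous equations, at the cost of one more state variable.
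\end{rmk}

We close the introduction with some comments on scope and on the origin of the tools.
\begin{itemize}
\item In Theorem \ref{thm:main}(ii), $C^{1,1}(\R^d)$ cannot be replaced by $C^2(\R^d)$ when $d\ge2$, because a barrier that is $C^2$ at the origin is a quadratic form.
\item We prove that barriers are necessary only for strongly convex $H$. For arbitrary $H$, Proposition \ref{prop:cone} gives an exact but less explicit criterion, in terms of invariant cones as used in hyperbolic dynamics (cf.\ \cite{Woj}).
\item Barriers are analogous to the storage functions of Willems \cite{Wil}, and the function $\Psi$ below is a version of his required supply. For switched linear systems, it is known that non-quadratic Lyapunov and storage functions give exact criteria \cite{MP,HH}, and that polynomials of bounded degree do not \cite{MBC}. These are the closest counterparts of Theorems \ref{thm:main} and \ref{thm:gap} that we know.
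\item Bernard \cite{Ber} constructed $C^{1,1}$ subsolutions for smooth Hamiltonians. The Hamiltonian $\sup_{x,p}D^2H(x,p)[\,\cdot\,]$ behind \eqref{eq:barrier} is in general not smooth. We use instead a convex envelope argument in the manner of Alvarez, Lasry and Lions \cite{ALL}. The regularity of such envelopes is classical (see \cite{FZ} and its references).
\end{itemize}

\medskip

Section \ref{sec:lag} takes the Lagrangian point of view and constructs barriers from classical solutions. Section \ref{sec:ham} goes in the opposite direction using the Hamiltonian system. Theorem \ref{thm:gap} is proved in Section \ref{sec:can}.

\section{Barriers and classical solutions from the Lagrangian point of view}\label{sec:lag}

The \emph{characteristic} of \eqref{eq:forced} issued from $y\in\R^d$ is the solution of
\begin{equation}\label{eq:char}
\dot X=\pa_pH(X,P)+g,\qquad \dot P=-\pa_xH(X,P)+f,\qquad (X,P)(0)=(y,\nabla G(y)).
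\end{equation}
It exists for all times, since $\nabla H$ is Lipschitz.

In this section $H$ is strongly convex and $g=0$. Differentiating the Legendre relations gives, for $v=\pa_pH(x,p)$,
\[
D^2L(x,v)[(w,\zeta)]=(\pa_{pp}H)^{-1}[\zeta-\pa_{px}H\,w]-\pa_{xx}H[w].
\]
Consequently
\begin{equation}\label{eq:dual}
D^2H(x,p)[(w,\eta)]=\max_{\zeta\in\R^d}\big\{2\eta\cdot\zeta-D^2L(x,v)[(w,\zeta)]\big\}.
\end{equation}

For $T\ge0$, $y\in\R^d$, a measurable map $z:[0,T]\to\R^{2d}$ and a Lipschitz curve $\xi:[0,T]\to\R^d$, define
\[
Q_{T,y,z}(\xi):=D^2G(y)[\xi(0)]+\int_0^TD^2L(z(s))[(\xi(s),\dot\xi(s))]\dd s .
\]
Since $D^2L$ is bounded and continuous, this is continuous in $z$ for convergence in measure. For $y=\gamma(0)$ and $z=(\gamma,\dot\gamma)$ it is the second variation of $\mathcal F_T$ at $\gamma$. We call $\gamma$ \emph{stable on $[0,T]$} if its second variation is non-negative on $\Adm_{T,0}$. A characteristic $(X,P)$ is \emph{stable} if $X$ is stable on $[0,T]$ for every $T$. Statement (v) of Theorem \ref{thm:main} says that all Lipschitz curves are stable.

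The first lemma is the usual calibration argument.

\begin{lem}\label{lem:stable}
Let $f$ be smooth. If \eqref{eq:forced} has a solution $u\in C^1([0,\infty)\times\R^d)$, then all its characteristics are stable.
\end{lem}

\begin{proof}
Along any Lipschitz curve $\sigma$, the equation gives
\[
\frac{\mathrm d}{\mathrm ds}u(s,\sigma)\le L(\sigma,\dot\sigma)+f\cdot\sigma\quad\text{a.e.},
\]
with equality if $\dot\sigma=\pa_pH(\sigma,\pa_xu(s,\sigma))$. By Peano's theorem, this last equation has a non-extendable solution $\gamma$ on some interval $[0,\tau)$ with $\gamma(0)=y$. For each $T<\tau$, the curve $\gamma$ minimizes $\mathcal F_T(\sigma)+\int_0^Tf\cdot\sigma\dd s$ over $\Adm_{T,\gamma(T)}$. The added term is linear, so $\gamma$ is stable on $[0,T]$.

By the Euler--Lagrange equation, $\gamma$ and $P:=\pa_vL(\gamma,\dot\gamma)=\pa_xu(s,\gamma)$ solve \eqref{eq:char}. Hence $\gamma$ is bounded on bounded intervals, and so $\tau=\infty$.
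\end{proof}

By varying the force, we can now free $z$ and $y$ from the curve.

\begin{lem}\label{lem:free}
Suppose that, for every $f\in C_c^\infty((0,\infty);\R^d)$, all characteristics are stable. Then
\begin{equation}\label{eq:Q}
Q_{T,y,z}(\xi)\ge0\qquad\text{for all }T,\ y,\ z\ \text{ and all }\xi\in\Adm_{T,0}.
\end{equation}
\end{lem}

\begin{proof}
The case $T=0$ is trivial. Fix $T>0$ and $y$, and let $\gamma:[0,T]\to\R^d$ be smooth with
\begin{equation}\label{eq:init}
\gamma(0)=y,\qquad\dot\gamma(0)=\pa_pH(y,\nabla G(y)).
\end{equation}
Put $P:=\pa_vL(\gamma,\dot\gamma)$. Then $(\gamma,P)$ solves \eqref{eq:char} with the continuous force $f:=\dot P+\pa_xH(\gamma,P)$. Choose $f_n\in C_c^\infty((0,T);\R^d)$ converging to $f$ in $L^1$. By Gr\"onwall's lemma, the corresponding characteristics $(X_n,P_n)$ converge uniformly to $(\gamma,P)$. Thus $X_n\to\gamma$ in $C^1$, and $\gamma$ is stable on $[0,T]$.

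It remains to show that the maps $(\gamma,\dot\gamma)$ obtained in this way are dense for convergence in measure. It suffices to approximate a step function $z$. Partition $[0,T]$ into finitely many intervals $I$, of length at most $1/n$, on which $z$ has a constant value $(a_I,b_I)$. On $I$, set $\gamma_n(s):=a_I+(s-\inf I)b_I$. Then modify $\gamma_n$ near the endpoints of these intervals, on a set of measure at most $1/n$, so that it becomes smooth and satisfies \eqref{eq:init}. Outside this set, $|(\gamma_n,\dot\gamma_n)-z|\le\|z\|_\infty/n$.
\end{proof}

\begin{prop}\label{prop:constr}
If \eqref{eq:Q} holds, then $(H,G)$ has a barrier of class $C^{1,1}(\R^d)$.
\end{prop}

\begin{proof}
Let $\Lambda:=\|D^2G\|_\infty+2\|D^2L\|_\infty$ and
\[
\Psi(w):=\tfrac12\inf\big\{Q_{T,y,z}(\xi):\ T\ge0,\ y\in\R^d,\ z\text{ measurable},\ \xi\in\Adm_{T,w}\big\}.
\]

\emph{Step 1. $\Psi$ is finite, homogeneous and semiconcave.} Taking $T=0$ gives
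\begin{equation}\label{eq:obst}
2\Psi(w)\le D^2G(y)[w]\qquad\text{for all }y,w.
\end{equation}
Given a competitor $\xi$ for $\Psi(w)$, extend it affinely to $[T,T+1]$ so that it vanishes at $T+1$, and extend $z$ arbitrarily. This increases $Q$ by at most $\Lambda|w|^2$, and the result is non-negative by \eqref{eq:Q}. Hence $|\Psi(w)|\le\frac\Lambda2|w|^2$. Scaling $\xi$ shows that $\Psi(\lambda w)=\lambda^2\Psi(w)$.

Let $\rho(s):=\max\{0,1-T+s\}$. For $h\in\R^d$, the curves $\xi\pm\rho h$ are competitors for $\Psi(w\pm h)$, and
\[
Q(\xi+\rho h)+Q(\xi-\rho h)-2Q(\xi)=2Q(\rho h)\le2\Lambda|h|^2 .
\]
Therefore $\Psi(w+h)+\Psi(w-h)-2\Psi(w)\le\Lambda|h|^2$. As $\Psi$ is locally bounded, $\Psi-\frac\Lambda2|\cdot|^2$ is concave. In particular $\Psi$ is continuous.

\emph{Step 2. At every point $w$ where $\Psi$ is differentiable,}
\begin{equation}\label{eq:sub}
D^2H(x,p)[(w,\nabla\Psi(w))]\le0\qquad\text{for all }(x,p).
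\end{equation}
Fix $x,v,\zeta\in\R^d$ and $s>0$. Extend a competitor by $\xi(T+r):=w+r\zeta$ and $z(T+r):=(x,v)$ for $0<r\le s$. Taking the infimum over competitors, we obtain
\[
2\Psi(w+s\zeta)\le2\Psi(w)+\int_0^sD^2L(x,v)[(w+r\zeta,\zeta)]\dd r .
\]
Letting $s\downarrow0$ gives $2\nabla\Psi(w)\cdot\zeta\le D^2L(x,v)[(w,\zeta)]$. Now \eqref{eq:sub} follows from \eqref{eq:dual}.

\emph{Step 3. Regularization.} By strong convexity, we can fix $N>\Lambda$ such that
\begin{equation}\label{eq:N}
D^2H(x,p)[(w,-Nw)]\ge0\qquad\text{for all }x,p,w.
\end{equation}
The function $F:=\Psi+\frac N2|\cdot|^2$ is continuous, even, homogeneous of degree two and positive away from $0$. Let $E$ be the square of the norm whose unit ball is the convex hull of the compact set $\{F\le1\}$. Then $E$ is convex and $E\le F$. Every $w$ is a finite convex combination
\[
w=\sum_i\beta_iw_i,\qquad\beta_i>0,\qquad\text{with}\qquad E(w)=\sum_i\beta_iF(w_i).
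\]
Indeed, if $E(w)=1$, choose the $w_i$ in $\{F\le1\}$ and note that $1=E(w)\le\sum\beta_iF(w_i)\le1$. The general case follows by scaling.

Let $q$ be a subgradient of $E$ at $w$. The affine function $w'\mapsto E(w)+q\cdot(w'-w)$ lies below $F$, and by the last display it equals $F$ at every $w_i$. Since $F$ is semiconcave, it is differentiable at $w_i$, with $\nabla F(w_i)=q$. For all $h$ we deduce
\[
E(w)+q\cdot h\le E(w+h)\le\sum_i\beta_iF(w_i+h)\le E(w)+q\cdot h+\tfrac{\Lambda+N}2|h|^2 .
\]
Hence $E\in C^{1,1}(\R^d)$ and $\nabla E(w)=q$.

We claim that $\Phi:=\frac N2|\cdot|^2-E$ is a barrier. Since $\Phi\ge-\Psi$, the second inequality in \eqref{eq:barrier} follows from \eqref{eq:obst}. For the first, let $K=D^2H(x,p)$. By \eqref{eq:N}, the quadratic polynomial $w'\mapsto K[(w',q-Nw')]$ is convex. Moreover $-\nabla\Phi(w)=q-Nw$ and $\nabla\Psi(w_i)=q-Nw_i$. Thus, by \eqref{eq:sub},
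\[
K[(w,-\nabla\Phi(w))]\le\sum_i\beta_iK[(w_i,\nabla\Psi(w_i))]\le0.\qedhere
\]
\end{proof}

\section{Barriers and classical solutions from the Hamiltonian point of view}\label{sec:ham}

We now assume no convexity unless stated. Let $f,g$ be smooth, write $\hat H(t,x,p):=H(x,p)+g(t)\cdot p-f(t)\cdot x$, and let $(X,P)(t,y)$ be the solution of \eqref{eq:char}. Define
\[
U(t,y):=G(y)+\int_0^t\big(P\cdot\dot X-\hat H(s,X,P)\big)\dd s .
\]
The functions $X$, $P$, $\dot X$ and $U$ are $C^1$ in $(t,y)$. With $Y:=\pa_yX$ and $Z:=\pa_yP$, each vector $\zeta=(Yw,Zw)$ solves
\begin{equation}\label{eq:lin}
\dot\zeta=JD^2H(z(t))\zeta,\qquad\zeta(0)=(w,D^2G(y)w),\qquad J:=\begin{pmatrix}0&I\\-I&0\end{pmatrix},
\end{equation}
along $z=(X,P)$. Let $\tau(y)\in(0,\infty]$ be the first time at which $Y$ is singular. On $[0,\tau(y))$ the matrix $M:=ZY^{-1}$ satisfies
\[
\dot M=-\pa_{xx}H-(\pa_{px}H)^\top M-M\,\pa_{px}H-M\,\pa_{pp}H\,M.
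\]
By uniqueness for this equation $M$ is symmetric, and
\begin{equation}\label{eq:ric}
\dot M[w]=-D^2H(z(t))[(w,Mw)]\quad\text{for all }w,\qquad M(0)=D^2G(y).
\end{equation}

The next lemma records the method of characteristics. No growth condition is imposed on solutions.

\begin{lem}\label{lem:char}\leavevmode
\begin{enumerate}
\item Every solution $u\in C^{1,1}_{\rm loc}([0,T]\times\R^d)$ of \eqref{eq:forced} satisfies $\pa_xu(t,X)=P$ and $u(t,X)=U$.
\item Suppose that for every $T$ there is $C_T$ such that $|M(t,y)|\le C_T$ for all $y$ and all $t<\min\{T,\tau(y)\}$. Then \eqref{eq:forced} is globally well-posed, its solution is $C^2$, each $X(t,\cdot)$ is a diffeomorphism of $\R^d$, and $\pa_{xx}u(t,X)=M$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\gamma$ be the maximal solution of $\dot\gamma=\pa_p\hat H(t,\gamma,\pa_xu(t,\gamma))$ with $\gamma(0)=y$. Put $p_h(t):=\pa_xu(t,\gamma(t)+h)$. Locally uniformly in $t$ we have $p_h-p_0=O(|h|)$, and hence
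\begin{align*}
\frac{\mathrm d}{\mathrm dt}\big(u(t,\gamma+h)-u(t,\gamma)\big)
&=-\hat H(t,\gamma+h,p_h)+\hat H(t,\gamma,p_0)+(p_h-p_0)\cdot\pa_p\hat H(t,\gamma,p_0)\\
&=-\pa_x\hat H(t,\gamma,p_0)\cdot h+O(|h|^2).
\end{align*}
Integrating in time and comparing the first order terms in $h$, we find that $(\gamma,p_0)$ solves \eqref{eq:char}. So it equals $(X,P)$ and is defined on all of $[0,T]$. Differentiating $u(t,X)$ in time gives $u(t,X)=U$.

(2) Since $\dot Y=(\pa_{px}H+\pa_{pp}H\,M)Y$, Gr\"onwall's lemma bounds $Y^{-1}$ for $t<\min\{T,\tau(y)\}$, uniformly in $y$. Thus $\tau\equiv\infty$. By Hadamard's theorem, a $C^1$ map of $\R^d$ whose differential has a uniformly bounded inverse is a diffeomorphism. This applies to $X(t,\cdot)$, so $u(t,X(t,y)):=U(t,y)$ defines a $C^1$ function.

By \eqref{eq:char}, the vector $\nabla_yU-Y^\top P$ is constant in time, and it vanishes at $t=0$. It follows that $\pa_xu(t,X)=P$, and then that $\pa_tu(t,X)=-\hat H(t,X,P)$. Hence $u$ is a $C^2$ solution, with $\pa_{xx}u(t,X)=M$. Uniqueness follows from (1).
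\end{proof}

The role of the barrier is to bound $M$ from below.

\begin{lem}\label{lem:comp}
Let $\Phi$ be a barrier for $(H,G)$. Let $M$ be a symmetric solution of \eqref{eq:ric} on $[0,T]$, along any continuous curve $z$. Then $M(t)[w]+2\Phi(w)\ge0$ for all $t\in[0,T]$ and $w\in\R^d$.
\end{lem}

\begin{proof}
The function $m(t):=\min_{|w|=1}\{M(t)[w]+2\Phi(w)\}$ is Lipschitz, and $m(0)\ge0$. Let $t\in(0,T)$ be a point of differentiability of $m$, and let $w$ attain the minimum at time $t$. The function $s\mapsto M(s)[w]+2\Phi(w)-m(s)$ is minimal at $s=t$, so $\dot m(t)=\dot M(t)[w]$.

By homogeneity, $w'\mapsto M(t)[w']+2\Phi(w')-m(t)|w'|^2$ is non-negative on $\R^d$, and it vanishes at $w$. Therefore $mw-Mw\in D^-\Phi(w)$, and \eqref{eq:barrier} gives $D^2H(z)[(w,Mw-mw)]\le0$. Consequently
\[
\dot m\ge D^2H(z)[(w,Mw-mw)]-D^2H(z)[(w,Mw)]\ge-C|m|,
\]
where $C$ depends only on $\|D^2H\|_\infty$ and on bounds for $M$ and $m$ on $[0,T]$. Gr\"onwall's lemma gives $m\ge0$.
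\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
By Lemma \ref{lem:comp}, $M$ is bounded from below on $[0,\tau(y))$ by a constant depending only on $\Phi$. In view of Lemma \ref{lem:char}, we only need an upper bound.

The matrix $-M$ solves \eqref{eq:ric} for the data $(\check H,-G)$ along the curve $(X,-P)$. If these data have a barrier $\check\Phi$, Lemma \ref{lem:comp} gives $M[w]\le2\check\Phi(w)$.

Suppose instead that $\pa_{pp}H\ge cI$ with $c\ge0$. Let $\nu(t)$ be the largest eigenvalue of $M(t)$, which is locally Lipschitz. At a point of differentiability of $\nu$, with $w$ a corresponding unit eigenvector,
\[
\dot\nu=\dot M[w]=-D^2H[(w,\nu w)]\le\|D^2H\|_\infty(1+2|\nu|)-c\nu^2 .
\]
This bounds $\nu$ from above on bounded time intervals, uniformly in $y$, $f$ and $g$. If $c>0$, the bound is also uniform in time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
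The implications (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(iv) are trivial, and (i)$\Rightarrow$(iii) is contained in Theorem \ref{thm:suff}. The hypothesis of Lemma \ref{lem:free} follows from (iv) by Lemma \ref{lem:stable}, and from (v) by the definition of stability. So each of (iv) and (v) implies \eqref{eq:Q}. In turn, \eqref{eq:Q} implies (v), on taking $y=\gamma(0)$ and $z=(\gamma,\dot\gamma)$. It also implies (ii), by Proposition \ref{prop:constr}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Let $a:=(\lambda_0+\sqrt{\lambda_0^2-\mu\lambda_H})/\mu\ge0$ and $\Phi(w):=\frac a2\|w\|^2$. By homogeneity, and since $D^-\Phi(0)=\{0\}$, it is enough to check \eqref{eq:barrier} for $\|w\|=1$. There the elements of $D^-\Phi(w)$ are the vectors $a\eta$ with $\|\eta\|_*=\eta\cdot w=1$, and
\[
D^2H[(w,-a\eta)]\le\lambda_H-2a\lambda_0+a^2\mu=0,\qquad D^2G[w]+2\Phi(w)\ge\lambda_G+a\ge0 .
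\]
Thus $\Phi$ is a barrier. The constants in part (2) are the same for $(H,G)$ and for $(\check H,-G)$, so in that case $\Phi$ is a barrier for both pairs. Theorem \ref{thm:suff} applies in either case. Finally, adding $\alpha\,x\cdot p$ to $H$ increases $\lambda_0$ by $\alpha$ and leaves the other constants unchanged.
\end{proof}

For arbitrary Hamiltonians, property (iii) can be characterized as follows.

\begin{prop}\label{prop:cone}
With no convexity assumption, statement (iii) of Theorem \ref{thm:main} holds if and only if there is a closed, not necessarily convex, cone $\mathcal C\subset\R^{2d}$ such that
\begin{enumerate}
\item[(a)] $\mathcal C$ contains all vectors $(w,D^2G(y)w)$, and no vector $(0,\eta)$ with $\eta\neq0$;
\item[(b)] $e^{sJD^2H(z)}\mathcal C\subset\mathcal C$ for all $s\ge0$ and $z\in\R^{2d}$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $\mathcal C$ exists. By (a) and compactness, $\mathcal C\subset\mathcal C_0:=\{(w,\eta):|\eta|\le C|w|\}$ for some $C$. By Gr\"onwall's lemma, the solution of \eqref{eq:lin} on $[0,T]$ depends continuously on $z$ for convergence in measure. It stays in $\mathcal C$ when $z$ is a step function, and hence for every $z$. Thus $|M|\le C$, and Lemma \ref{lem:char}(2) gives (iii).

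Conversely, assume (iii) with $|\pa_{xx}u|\le C$, and define $\mathcal C_0$ as above. Fix $y$. By Lemma \ref{lem:char}(1), $Z=\pa_{xx}u(t,X)Y$. So the solution of \eqref{eq:lin} stays in $\mathcal C_0$ whenever $z$ is a characteristic issued from $y$. Any smooth curve $z$ starting at $(y,\nabla G(y))$ solves \eqref{eq:char} with the continuous pair $(g,f)=\dot z-J\nabla H(z)$. It is therefore a uniform limit on $[0,T]$ of characteristics with smooth $f,g$. Every step function is a limit in measure of such curves. Hence all vectors
\[
e^{s_kJD^2H(z_k)}\cdots e^{s_1JD^2H(z_1)}(w,D^2G(y)w),\qquad s_j\ge0,
\]
lie in $\mathcal C_0$. The closure of the set of these vectors is the required cone.
\end{proof}

We end this section with a converse that involves no time-dependent terms. Add one state variable $r\in\R$, with momentum $q$, and set
\[
\bar H(x,r,p,q):=H(x,p)+\tfrac12(q^2-r^2),\qquad\bar G(x,r):=G(x)+\tfrac12r^2 .
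\]
The added problem is decoupled from \eqref{eq:HJ}, and its solution is $\frac12r^2$.

\begin{thm}\label{thm:auto}
If $H$ is strongly convex, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\delta>0$, the pair $(H+\frac\delta2|x|^2,\,G-\frac\delta2|x|^2)$ has a barrier.
\item[(b)] For some $\e>0$, problem \eqref{eq:HJ} on $\R^{d+1}$ is globally well-posed for all time-independent data $(H',G')$ with $\|D^2H'-D^2\bar H\|_\infty\le\e$ and $\|D^2G'-D^2\bar G\|_\infty\le\e$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). By Theorem \ref{thm:main} the barrier $\Phi$ can be taken $C^{1,1}$, so that $|\nabla\Phi(w)|\le C|w|$. The function $(w,\omega)\mapsto\Phi(w)$ on $\R^d\times\R$ satisfies both inequalities \eqref{eq:barrier} for $(\bar H,\bar G)$ with a margin of $\min\{\delta,1\}(|w|^2+\omega^2)$. For small $\e$ it is therefore a barrier for $(H',G')$, and $H'$ is strongly convex. This gives (b).

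Now suppose that (a) fails. Let $\e>0$ and $\delta:=\e/2$. Apply Lemma \ref{lem:free} and Proposition \ref{prop:constr} to the pair in (a). Since it has no barrier, there are $f\in C_c^\infty((0,\infty);\R^d)$, a characteristic $(X,P)$ of this pair with force $f$ and $g=0$, a time $T$ and $\xi\in\Adm_{T,0}$ such that the second variation at $X$ in the direction $\xi$ is negative.

We reproduce this force by using $r$ as a clock. Let $h(s):=-\int_0^s\dot f\cdot X$, and extend $f$ and $h$ by zero to $s<0$. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball. For $R>1+\max_{[0,T]}|X|$, set
\[
V(x,r):=\chi(x/R)\,x\cdot f(\log(r/R))+h(\log(r/R))\quad\text{if }r>0,\qquad V(x,r):=0\quad\text{if }r\le0 .
\]
This function is $C^2$ and vanishes for $r\le R$. For $k\le2$, the derivatives of order $k$ of $\chi(x/R)x$ are $O(R^{1-k})$, and those of the two functions of $r$ are $O(R^{-k})$. Thus $\|D^2V\|_\infty=O(1/R)$. For large $R$, the data
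\[
H':=\bar H+\tfrac\delta2|x|^2-V,\qquad G':=\bar G-\tfrac\delta2|x|^2
\]
satisfy the bounds in (b), and $H'$ is strongly convex.

Along the curve $(X(s),Re^s)$, $0\le s\le T$, we have $\pa_xV=f(s)$, $\pa_rV=0$ and $\pa_{xx}V=0$. Hence $(x,r,p,q)=(X,Re^s,P,Re^s)$ is, on $[0,T]$, a characteristic of $(H',G')$ without force. Its second variation in the direction $(\xi,0)$ is the same negative number as before. By Lemma \ref{lem:stable}, the problem with data $(H',G')$ has no global $C^1$ solution. So (b) fails.
\end{proof}

\section{Barriers and canonical transformations}\label{sec:can}

\begin{proof}[Proof of Theorem \ref{thm:gap}(1)]
Suppose that the function $\tilde L$ in \eqref{eq:transf} is jointly convex. Recall that $D^2L$ is bounded and that $\pa_{vv}L\ge\|\pa_{pp}H\|_\infty^{-1}I$. By the Arzel\`a--Ascoli theorem, along some sequence $R\to\infty$ the functions $R^{-2}L(0,Rv)$ converge locally uniformly to a function $\ell$ with $c|v|^2\le\ell(v)\le C|v|^2$, where $c>0$. For fixed $x$ and $v$ we have $L(x,Rv)-L(0,Rv)=O(R)$. Therefore
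\[
R^{-2}\tilde L(x,Rv)\to\tilde\ell(x,v):=\ell(D\psi(x)v),
\]
and $\tilde\ell$ is jointly convex. In particular $\tilde\ell(x,v)\le\frac12\tilde\ell(2x,0)+\frac12\tilde\ell(0,2v)=\frac12\tilde\ell(0,2v)$. The convex function $\tilde\ell(\cdot,v)$ is thus bounded above, hence constant.

It follows that $D\psi(x)D\psi(0)^{-1}$ belongs, for all $x$, to the group of linear maps preserving $\ell$. This group is compact, so it preserves an inner product. For that inner product, both $\psi\circ D\psi(0)^{-1}$ and its inverse are $1$-Lipschitz. This map is then a Euclidean isometry, and so $\psi$ is affine.

Affine changes of variables preserve convexity, so we may assume $\psi=\mathrm{id}$. Convexity of $\tilde L(\cdot,v)$ gives
\[
\big(\nabla\varphi(x+h)+\nabla\varphi(x-h)-2\nabla\varphi(x)\big)\cdot v\ge-\|D^2L\|_\infty|h|^2\qquad\text{for all }x,h,v.
\]
As $v$ is arbitrary, the second differences of $\nabla\varphi$ vanish. Hence $\nabla\varphi$ is affine.

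Finally, let $\psi=\mathrm{id}$ and let $D^2\varphi=A$ be constant. Then $\tilde L$ is jointly convex if and only if $D^2L[(w,\zeta)]+2Aw\cdot\zeta\ge0$ everywhere. By \eqref{eq:dual}, this is equivalent to $D^2H[(w,-Aw)]\le0$. Also, $\tilde G$ is convex if and only if $D^2G+A\ge0$. Together these say that $\frac12A[w]$ is a barrier. When $d=1$, every barrier equals $\Phi(1)w^2$ and so has this form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}(2) and (3)]
Write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms on $\R^d$. Let $\mathcal S$ be the set of $d\times d$ matrices $S$ with $|Sw|_1\le|w|_1$ for all $w$. This is a polytope, as it consists of the matrices whose columns lie in the $\ell^1$ unit ball. Choose a smooth periodic curve $S:\R\to\mathcal S$ which, for each vertex of $\mathcal S$, equals that vertex on some open interval.

With $z=(x,p)$, $\kappa:=\e/(d+1)$ and $\delta\in(0,1)$, define
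\[
H^\e(x,p):=\frac\kappa2|z|^2+p\cdot\big(x-S(\theta(z))x\big),\qquad\theta(z):=\delta\log(1+|z|^2).
\]
Since $|D^k\theta(z)|\le C\delta(1+|z|)^{-k}$ for $k=1,2$, we have
\begin{equation}\label{eq:hess}
D^2H^\e(z)[(w,\eta)]=\kappa(|w|^2+|\eta|^2)+2\eta\cdot\big(w-S(\theta(z))w\big)+\mathcal E(z)[(w,\eta)],
\end{equation}
where $\|\mathcal E\|_\infty\le C\delta$, and $\mathcal E(z)=0$ whenever $S$ is constant near $\theta(z)$. Fix $\delta$ so that $\|\mathcal E\|_\infty\le\kappa/2$. Then $H^\e$ is strongly convex and has bounded second derivatives.

\emph{Step 1. For $\alpha\ge\e$, the function $\frac12|w|_1^2$ is a barrier.} Let $|w|_1=|\eta|_\infty=\eta\cdot w=1$. Then $\eta\cdot(w-Sw)\ge0$ for all $S\in\mathcal S$, and $|w|^2+|\eta|^2\le d+1$. Hence
\[
D^2(H^\e+\alpha\,x\cdot p)[(w,-\eta)]\le\tfrac32\e-2\alpha<0 .
\]
Moreover $D^2G[w]+|w|_1^2\ge|w|_1^2-|w|^2\ge0$.

\emph{Step 2. An inequality for $C^1$ barriers.} Let $\Phi$ be a $C^1$ barrier for $(H^\e+\alpha\,x\cdot p,G)$. The range of $\theta$ is $[0,\infty)$, so \eqref{eq:hess} gives, for every vertex $S$ of $\mathcal S$,
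\[
\kappa|w|^2+2\nabla\Phi(w)\cdot Sw\le2(1+\alpha)\nabla\Phi(w)\cdot w .
\]
By linearity this holds for all $S\in\mathcal S$. As $S$ ranges over $\mathcal S$, the vector $Sw$ ranges over the whole $\ell^1$ ball of radius $|w|_1$. Thus
\begin{equation}\label{eq:l1}
|\nabla\Phi(w)|_\infty|w|_1<(1+\alpha)\nabla\Phi(w)\cdot w\qquad\text{for all }w\ne0 .
\end{equation}

\emph{Step 3. Quadratic barriers.} Suppose that $\alpha\ge0$ and $\Phi=\frac12A[w]$. By \eqref{eq:l1}, $A$ is positive definite. Let $A_{ii}$ be its largest diagonal entry. Apply \eqref{eq:l1} to $w=e_i+t\sum_{j\ne i}\sigma_je_j$, with $t>0$ and $\sigma_j=\pm1$. Using $|Aw|_\infty\ge(Aw)_i$ and averaging over the signs, we get
\[
A_{ii}\big(1+(d-1)t\big)<(1+\alpha)A_{ii}\big(1+(d-1)t^2\big).
\]
For $t=1/(1+\sqrt d)$ this reads $\alpha>\frac12(\sqrt d-1)$. Together with Step 1 and part (1), this proves part (2).

\emph{Step 4. Finite dimensional families.} Suppose that a finite dimensional space $\mathcal V\subset C^1(\R^d)$ contains a barrier $\Phi_\e$ for each pair in part (3). Each $\Phi_\e$ satisfies \eqref{eq:l1} with $\alpha=\e$, and in particular is non-zero. Normalize the $\Phi_\e$ in some norm on $\mathcal V$ and let $\e\to0$ along a subsequence. The limit $\Phi\in\mathcal V$ is non-zero, homogeneous of degree two, and satisfies
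\[
|\nabla\Phi(w)|_\infty|w|_1\le\nabla\Phi(w)\cdot w .
\]
On each open orthant, this forces $\nabla\Phi(w)$ to be a multiple of $(\operatorname{sgn}w_j)_j$. So $\Phi$ is constant on each facet of the $\ell^1$ unit sphere. This sphere is connected, and therefore $\Phi=c|w|_1^2$ with $c\ne0$. Such a function is not differentiable at $e_1$, which is a contradiction.
\end{proof}

\begin{thebibliography}{MWZZ15}

\bibitem[ALL97]{ALL} O.~Alvarez, J.-M.~Lasry and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76 (1997), 265--288.

\bibitem[BM24a]{BM1} M.~Bansil and A.~R.~M\'esz\'aros. On classical solutions and canonical transformations for Hamilton--Jacobi--Bellman equations. arXiv:2403.05412.

\bibitem[BM24b]{BM2} M.~Bansil and A.~R.~M\'esz\'aros. Hidden monotonicity and canonical transformations for mean field games and master equations. arXiv:2403.05426.

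\bibitem[Ber07]{Ber} P.~Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.} 40 (2007), 445--452.

\bibitem[CS04]{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}. Birkh\"auser, Boston, 2004.

\bibitem[FZ10]{FZ} A.~Fathi and M.~Zavidovique. Ilmanen's lemma on insertion of $C^{1,1}$ functions. arXiv:1007.3463.

\bibitem[Goe05]{Goe} R.~Goebel. Convex optimal control problems with smooth Hamiltonians. \emph{SIAM J. Control Optim.} 43 (2005), 1787--1811.

\bibitem[HH09]{HH} K.~Hirata and J.~P.~Hespanha. $L_2$-induced gain analysis for a class of switched systems. In \emph{Proc. 48th IEEE Conference on Decision and Control}, 2009.

\bibitem[MBC06]{MBC} P.~Mason, U.~Boscain and Y.~Chitour. Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM J. Control Optim.} 45 (2006), 226--245.

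\bibitem[MP89]{MP} A.~P.~Molchanov and Ye.~S.~Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.} 13 (1989), 59--64.

\bibitem[MWZZ15]{MWZZ} J.~Ma, Z.~Wu, D.~Zhang and J.~Zhang. On well-posedness of forward--backward SDEs: a unified approach. \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.

\bibitem[MZ22]{MZ} C.~Mou and J.~Zhang. Mean field game master equations with anti-monotonicity conditions. arXiv:2201.10762.

\bibitem[S\"od06]{Sod} G.~S\"oderlind. The logarithmic norm. History and modern theory. \emph{BIT} 46 (2006), 631--652.

\bibitem[Wil72]{Wil} J.~C.~Willems. Dissipative dynamical systems, Parts I and II. \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--393.

\bibitem[Woj85]{Woj} M.~Wojtkowski. Invariant families of cones and Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 5 (1985), 145--161.

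\end{thebibliography}

\end{document}
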